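# ANALYTIC STEEPEST DESCENT EVOLUTION EQUATIONS: A SHARP CONVERGENCE CRITERION FOR CONVEX PARAMETRIZATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the equation $\dot u(t)+\nabla f(u(t),r(t))=0$, where $f$ is an analytic, possibly nonconvex, functional with Fredholm Hessian, and $r(t)$ is a convex $C^1$ function decreasing to $0$. We prove that every relatively compact solution has finite length and converges to a single equilibrium, provided that $\min\{1,\ln(1/r(t))/\ln t\}$ has a limit as $t\to\infty$. This extends the Łojasiewicz–Simon convergence theorem to parameters that decay arbitrarily slowly.

The condition is sharp. Whenever it fails, there is a polynomial family $f_0+rf_1$ on $\mathbb R^5$ with an open set of bounded nonconvergent trajectories.

Under an additional bound on the Hessian, the convergence theorem also holds for second order equations. We apply it to heat equations, damped wave equations and isolated singularities of elliptic equations.

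## 1. INTRODUCTION

Let $f(\cdot,r)$ be a family of smooth functionals which approximates $f(\cdot,0)$ as $r\to0$, and consider the steepest descent equation

$$(EV)\qquad \dot u(t)+\nabla f(u(t),r(t))=0,$$

where the parametrization $r(t)$ decreases to $0$. In optimization $r$ is a regularization or penalty parameter. In a parabolic equation it describes coefficients that settle down as time passes. When the critical points of $f(\cdot,0)$ form a continuum, one wants to know for which parametrizations $u(t)$ converges to one of them.

For convex families, convergence was proved under a slow decay condition in [2, Attouch & Cominetti] and under a fast decay condition in [6, Cominetti & Alemany]. The latter paper observes that the two conditions may leave a gap, and asks whether the limit exists for every parametrization. Positive answers are known for particular schemes: the logarithmic barrier [6] and the exponential penalty [3] in linear programming, and Tikhonov regularization [7]. General sufficient conditions are given in [1]. All these results rely on convexity.

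Without convexity, the basic result is that relatively compact trajectories of an *autonomous* analytic gradient system converge (see [14, Łojasiewicz], [15, Simon] and the monograph [11]). Its non-autonomous versions [12, Huang & Takáč], [5, Chill & Jendoubi] treat the time dependence as a forcing term $g$ with $\int_t^\infty|g|^2=O(t^{-1-\epsilon})$. For $(EV)$ this covers $r(t)=O(t^{-1-\epsilon})$. Some such restriction is needed for general forcing, as the equation $\dot u=t^{-1}\cos(\ln t)$ shows. However, it excludes the whole slow regime $\int^\infty r(t)\,dt=\infty$, which is the one used to select a particular solution.

We determine exactly which convex parametrizations guarantee convergence for all analytic families. The condition is

$$(E)\qquad \kappa:=\lim_{t\to\infty}\ \min\Big\{1,\ \frac{\ln(1/r(t))}{\ln t}\Big\}\quad\text{exists.}$$

Equivalently, for every $k>1$ with at most one exception, $t\,r(t)^k$ tends either to $+\infty$ or to $0$. Thus each power of $r$ may be slow or fast, but it may not keep alternating between the two.

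Condition $(E)$ imposes no rate of decay. It holds for $t^{-a}$ with any $a>0$, for $1/\ln\ln t$, and for the oscillating function $t^{-1/2}(1+\frac1{10}\sin\ln t)$. It fails for $t^{-1/2-\frac1{10}\sin\ln\ln t}$. All these functions are convex and decreasing for large $t$.

In §4 we prove that if $r$ is convex and satisfies $(E)$, then every relatively compact solution has finite length and converges. The setting, described in §2, is that of Simon's theorem: an analytic functional on a possibly infinite dimensional space, with Fredholm Hessian. We allow the forcing terms of [5, 12] and, under one more bound on the Hessian, a second order time derivative of either sign. Applications to partial differential equations are given in §5. In §6 we prove the converse: if $(E)$ fails, convergence fails for a nonconvex polynomial family $f_0+rf_1$ in five variables. This settles the analytic counterpart of the question in [6] for convex parametrizations. Families that are not analytic at $r=0$, such as barriers, are outside our setting.

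The main tool, developed in §3, is a gradient inequality which also controls the derivative with respect to $r$. We use several known ideas. Desingularizing functions come from [13, Kurdyka], and their construction from points of least slope follows [8, D'Acunto & Kurdyka]. The motion of a tame family is controlled through curves in the spirit of [9, Daniilidis & Drusvyatskiy]. The finite dimensional reduction is that of [15, 4], and the modified energy for second order equations is that of Haraux and Jendoubi [11].

In what follows $c$ and $C$ denote positive constants which may change from line to line.

## 2. BASIC ASSUMPTIONS

Let $V\subset H\subset V'$ be real Hilbert spaces with dense continuous embeddings. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $H$ and for the duality between $V'$ and $V$, and $|\cdot|$ for the norm of $H$. The scalar product and norm of $V'$ are $(\cdot,\cdot)_*$ and $|\cdot|_*$.

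Let $X,Y$ be Banach spaces with continuous embeddings $X\subset V$ and $X\subset Y\subset V'$, and with $X$ dense in $V$. Let $U\subset X$ be open and let $I$ be an open interval containing $0$. We assume:

**(A1)** $f:U\times I\to\mathbb R$ is analytic, and there is an analytic map $\nabla f:U\times I\to Y$ such that $D_uf(u,r)w=\langle\nabla f(u,r),w\rangle$ for $w\in X$.

**(A2)** The Hessian $\nabla^2f(u,r):=D_u\nabla f(u,r)$ extends to an element of $\mathcal L(V,V')$ which depends continuously on $(u,r)\in U\times I$. The map $\partial_r\nabla f$ is continuous from $U\times I$ into $H$.

**(A3)** If $\varphi\in U$ is an *equilibrium*, meaning that $\nabla f(\varphi,0)=0$, then $\nabla^2f(\varphi,0)$ is Fredholm of index zero both from $X$ to $Y$ and from $V$ to $V'$.

A *parametrization* is a nonincreasing $C^1$ function $r:[0,\infty)\to(0,\infty)$ which tends to $0$. Given $\sigma\in\mathbb R$, we consider the following extension of $(EV)$:

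$$(EV_\sigma)\qquad \sigma\ddot u(t)+\dot u(t)+\nabla f(u(t),r(t))=g(t).$$

Here $g$ is continuous with values in $H$, and for some $\epsilon_0>0$

$$(1)\qquad \int_t^\infty|g(\tau)|^2\,d\tau=O(t^{-1-2\epsilon_0}).$$

When $\sigma\neq0$ we also assume:

**(A4)** $|(\nabla^2f(u,r)w,w)_*|\le C|w|^2$ for all $w\in V$, uniformly for $(u,r)$ in compact subsets of $U\times I$.

A *solution* is defined on a half-line $[t_0,\infty)$ on which $r(t)\in I$. It is continuous into $U$ and of class $C^1$ into $V$. If $\sigma\ne0$, it is also of class $C^2$ into $H$. We call it *relatively compact* if its range lies in a compact subset of $U$ and $\sigma\dot u$ is bounded in $H$.

When all the spaces equal $\mathbb R^n$, conditions (A1)–(A4) hold for every analytic $f$.

## 3. A GRADIENT INEQUALITY WITH A PARAMETER

We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is stable under first order definitions, in particular under suprema and differentiation. We use definable choice, curve selection, $C^2$ cell decomposition, and the following two facts. All of them can be found in [10].

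**(D1)** Near $0^+$, a definable function $y(r)$ either vanishes identically or is a convergent Puiseux series. In the second case $y(r)\sim Ar^a$ with $A\neq0$ and $a\in\mathbb Q$, and $ry'(r)/y(r)\to a$. In particular, for small $r$ the function $y$ is smooth and monotone. If it is bounded, then $|y'(r)|\le r^{\eta-1}$ for some $\eta>0$. If it is positive, then $y(r)>r^M$ for some $M$.

**(D2)** If $\Lambda(d,r)$ is definable, the leading exponents at $0^+$ of the functions $d\mapsto\Lambda(d,r)$ form a finite set.

**Lemma 3.1.** *Let $P,Q\ge0$ be definable functions on a definable set $D\subset\mathbb R^n\times(0,1)$. Suppose that along each definable curve $r\mapsto(x(r),r)\in D$, defined for small $r>0$, there is $\eta>0$ such that $P\le r^{\eta-1}Q$ for small $r$. Then there is $\eta>0$ such that $P\le r^{\eta-1}Q$ at all points of $D$ with $r$ small.*

*Proof.* We may assume that the sections of $D$ are nonempty for all small $r$, since otherwise they are empty for all small $r$. Put $R=\min\{P/Q,1/r\}$, where $0/0=0$ and $P/0=\infty$ if $P>0$. Let $S(r)=\sup_xR(x,r)$, and choose a definable curve along which $R\ge S/2$. The hypothesis gives $S(r)\le2r^{\eta-1}\le r^{\eta/2-1}<1/r$ for small $r$. Hence $P/Q=R\le r^{\eta/2-1}$. □

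In the next statement $\nabla F$ is the gradient in $x$, and the subscripts $s,r$ denote partial derivatives.

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be a finite union of compact boxes, and let $F$ be analytic near $K\times\{0\}$. There are $r_1\in(0,1)$ and bounded definable $C^1$ functions $s_0<\dots<s_l$ on $(0,r_1)$, with $s_0(r)<F(\cdot,r)<s_l(r)$ on $K$, which have the following property. Set*

$$d(s,r)=\min_i|s-s_i(r)|,\qquad \Sigma=\{(s,r):0<r<r_1,\ s_0(r)<s<s_l(r),\ d(s,r)>0\}.$$

*There are a bounded definable $C^1$ function $\psi$ on $\Sigma$, numbers $\gamma,\eta\in(0,1)$ and an integer $M\ge1/\gamma$ such that*

$$(2)\qquad 0<\psi_s\le C/d\quad\text{on }\Sigma,$$

*and such that, for all $x\in K$, $0<r<r_1$ and $0\le i\le l$,*

$$(3)\qquad \psi_s|\nabla F|\ge1\quad\text{and}\quad|\psi_r+\psi_sF_r|\le r^{\eta-1}\psi_s|\nabla F|\qquad\text{if }(F,r)\in\Sigma,$$

$$(4)\qquad |F-s_i|/r\le|F-s_i|^{1-\gamma}\le|\nabla F|\qquad\text{if }|F-s_i|\le r^M,$$

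$$(5)\qquad |F_r-s_i'|\le r^{\eta-1}|\nabla F|+(M+1)|F-s_i|/r.$$

*In (3) the derivatives of $\psi$ are evaluated at $(F(x,r),r)$.*

*Proof.* We decrease $r_1$ whenever necessary. For each value $s$ taken by $F(\cdot,r)$ on $K$, choose definably a point $\chi(s,r)$ which minimizes $|\nabla F(\cdot,r)|$ on $\{x\in K:F(x,r)=s\}$.

Take a cell decomposition of the plane, with $r$ as base variable, compatible with the domain of $\chi$ and with the lines $s=\pm(1+\max|F|)$. We may require that on each open cell of that domain $\chi$ is $C^2$ and each $\partial_s\chi_j$ has a constant sign $\varepsilon_j\in\{0,\pm1\}$. On such a cell put $\psi=\sum_j\varepsilon_j\chi_j$. On the other open cells put $\psi=s$. Refine the decomposition so that $\psi_{ss}$ has constant sign on each open cell. Let $s_0<\dots<s_l$ be its graphs over $(0,r_1)$, from the lower line to the upper one. Then $\psi$ is bounded on $\Sigma$.

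Differentiating $F(\chi(s,r),r)=s$ gives
$$1\le|\nabla F(\chi,r)|\,|\chi_s|\le|\nabla F(\chi,r)|\,\psi_s .$$
By the choice of $\chi$, this proves the first inequality in (3). Since $\psi_s$ is monotone in $s$ on each cell, it is at least $\psi_s(s,r)$ on one of the intervals $(s-d,s)$ and $(s,s+d)$, where $d=d(s,r)$. Hence $d\,\psi_s(s,r)$ is at most the oscillation of $\psi(\cdot,r)$ on $(s-d,s+d)$. This proves (2).

The same bound shows that, for fixed $r$, the definable function
$$\Lambda(d,r)=\max\{d\,\psi_s(s,r):(s,r)\in\Sigma,\ d(s,r)=d\}$$
tends to $0$ as $d\to0$, because $\psi(\cdot,r)$ is bounded and monotone on each cell. By (D2) there is a rational $\gamma\in(0,1)$ such that $\Lambda(d,r)\le d^\gamma$ for $0<d<d_0(r)$, where $d_0$ is positive and can be chosen definable. By (D1) there is an integer $M\ge1/\gamma$ with $d_0(r)>r^M$ and $s_i(r)-s_{i-1}(r)>2r^M$ for small $r$. If $0<|F-s_i|\le r^M$, it follows that $|\nabla F|\ge1/\psi_s\ge|F-s_i|^{1-\gamma}$. Also $|F-s_i|^\gamma\le r$. This proves (4).

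By Lemma 3.1, it suffices to check the two remaining inequalities along a definable curve $x(r)\in K$. If $(F(x(r),r),r)\in\Sigma$, the function $y(r)=\psi(F(x(r),r),r)$ is bounded and definable, and
$$|\psi_r+\psi_sF_r|=|y'-\psi_s\langle\nabla F,x'\rangle|\le(|y'|+|x'|)\,\psi_s|\nabla F|.$$
Together with (D1) this gives the second inequality in (3).

For (5) we take $P=(|F_r-s_i'|-(M+1)|F-s_i|/r)_+$ and $Q=|\nabla F|$. With $G(r)=F(x(r),r)-s_i(r)$ we have
$$|F_r-s_i'|\le|G'|+|x'|\,|\nabla F|.$$
If $G$ vanishes identically near $0$, or has leading exponent $a\le M$, then $|G'|\le(M+1)|G|/r$ for small $r$. If $a>M$, then (4) gives $|G'|\le(a+1)|G|/r\le(a+1)|\nabla F|$. In all cases $P\le(|x'|+C)Q$ along the curve, and (D1) completes the proof. □

The next lemma relates this theorem to the setting of §2.

**Lemma 3.3.** *Assume (A1)–(A3) and let $\varphi$ be an equilibrium. There are a finite dimensional space $N\subset X$, a continuous projection $\Pi:X\to N$, and a function $\Gamma$ analytic near $(0,0)\in N\times\mathbb R$, with the following property. For $(u,r)$ near $(\varphi,0)$ in $X\times\mathbb R$, put $\xi=\Pi(u-\varphi)$ and $p=|\nabla f(u,r)|_*$. Then*

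$$(6)\qquad |f(u,r)-\Gamma(\xi,r)|\le Cp^2,\qquad|\nabla\Gamma(\xi,r)|\le Cp,\qquad|f_r(u,r)-\Gamma_r(\xi,r)|\le Cp.$$

*Proof.* Let $L=\nabla^2f(\varphi,0)$, let $N$ be its kernel in $X$, and let $\Pi$ be the $H$-orthogonal projection onto $N$. Suppose $w\in X$ and $(L+\Pi)w=0$. Pairing with $\Pi w$ and using the symmetry of $L$ gives $\Pi w=0$. Hence $w\in N$, and so $w=0$. By (A3), $L+\Pi$ is an isomorphism from $X$ to $Y$. As an operator from $V$ to $V'$ it is Fredholm of index zero, and its range contains the dense subspace $Y$. It is therefore an isomorphism there too.

By the analytic implicit function theorem, the equation
$$(7)\qquad\nabla f(W,r)+\Pi(W-\varphi)=\xi$$
has an analytic solution $W(\xi,r)\in X$ near $(0,0)\in N\times\mathbb R$, with $W(0,0)=\varphi$. Set $\Gamma(\xi,r)=f(W(\xi,r),r)$.

For $\xi=\Pi(u-\varphi)$, equation (7) gives $(\bar L+\Pi)(u-W)=\nabla f(u,r)$, where $\bar L$ is the mean of $\nabla^2f(\cdot,r)$ over the segment $[W,u]$. By (A2), $\bar L$ is close to $L$ in $\mathcal L(V,V')$. Therefore $\|u-W\|_V\le Cp$, and consequently $|\nabla f(\cdot,r)|_*\le Cp$ on the whole segment. Integrating along the segment gives
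$$|f(u,r)-f(W,r)|\le Cp^2,\qquad |f_r(u,r)-f_r(W,r)|\le Cp.$$
Finally $D_\xi\Gamma=\langle\nabla f(W,r),D_\xi W\rangle$ and $\Gamma_r=f_r(W,r)+\langle\nabla f(W,r),W_r\rangle$, and (6) follows. □

## 4. CONVERGENCE FOR SLOW AND FAST PARAMETRIZATIONS

**Theorem 4.1.** *Under the assumptions of §2, let $r$ be a parametrization which is convex for large $t$ and satisfies $(E)$. Then every relatively compact solution of $(EV_\sigma)$ satisfies*
$$\int^\infty|\dot u(t)|\,dt<\infty$$
*and converges in $X$ to an equilibrium $u_\infty$.*

We need two lemmas. The first says that the energy of $u$ behaves like that of a finite dimensional system. It leaves us free to replace $r$ by a nearby parametrization $\rho$.

**Lemma 4.2.** *Let $r$ and $u$ be as in Theorem 4.1. Every cluster point of $u$ is an equilibrium. Moreover, there are $K$ and $F$ as in Theorem 3.2 with the following property. Given any parametrization $\rho$, put*
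$$v=\big(|\dot u|^2+|\nabla f(u,\rho)|_*^2\big)^{1/2}.$$
*Then there is a $C^1$ function $h$ such that, for each large $t$, some $x\in K$ satisfies*

$$(8)\qquad\begin{cases}F(x,\rho)=h,\qquad|\nabla F(x,\rho)|\le Cv,\\[2pt] \dot h\le F_r(x,\rho)\dot\rho-cv^2+C\big(|g|^2+|\rho-r|^2+\dot\rho^2\big).\end{cases}$$

*Proof.* We evaluate $f$ and its derivatives at $(u,\rho)$. The equation reads $\sigma\ddot u+\dot u+\nabla f=\tilde g$, where $|\tilde g|\le|g|+C|\rho-r|$ by (A2). For $\nu>0$ put
$$h=f+\tfrac\sigma2|\dot u|^2+\nu\sigma(\nabla f,\dot u)_* .$$
By (A2) and the regularity of $u$, the function $h$ is $C^1$, and
$$\dot h=f_r\dot\rho-|\dot u|^2+\langle\tilde g,\dot u\rangle+\nu\sigma\big(\nabla^2f\,\dot u+\dot\rho\,\partial_r\nabla f,\ \dot u\big)_*+\nu\big(\nabla f,\ \tilde g-\dot u-\nabla f\big)_* .$$
Fix $\nu$ small. Young's inequality, together with (A4) if $\sigma\ne0$, gives for large $t$
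$$(9)\qquad\dot h\le f_r\dot\rho-cv^2+C\big(|g|^2+|\rho-r|^2+\dot\rho^2\big),\qquad|h-f|\le Cv^2,\qquad|h|\le C.$$
The number $\nu$ and these constants do not depend on $\rho$.

Take first $\rho=r$. Since $\dot r$ is bounded and integrable, (9) shows that $v^2$ is integrable. Suppose $u(t_j)\to\varphi$ with $t_j\to\infty$. Choose $\tau_j\in[t_j,t_j+1]$ with $v(\tau_j)\to0$. Then $|u(\tau_j)-u(t_j)|\to0$, so $u(\tau_j)\to\varphi$ in $X$ by compactness. Hence $\nabla f(\varphi,0)=0$.

The set of cluster points is compact, so finitely many neighborhoods given by Lemma 3.3 cover it. Their union contains $u(t)$ for large $t$. We choose them so that the corresponding points $\xi$ lie in compact cubes $B_j$, with $\Gamma_j$ analytic near $B_j\times\{0\}$. Define
$$F_j(\xi,a,b,r)=\Gamma_j(\xi,r)+a^2-b^2,\qquad(\xi,a,b)\in B_j\times[-R,R]^2 .$$
By adding dummy variables and translating, we regard the $F_j$ as a single function $F$ on a disjoint union $K$ of boxes.

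Now let $\rho$ be arbitrary and $t$ large. Choose $j$ and $\xi$ corresponding to $u(t)$, and choose $a,b$ with $ab=0$ and $a^2-b^2=h-\Gamma_j(\xi,\rho)$. Since $|h|\le C$, this is possible with a bound $R$ independent of $\rho$. By (6) and (9) we have $a^2+b^2\le Cv^2$, which gives the first line of (8). Replacing $f_r$ by $F_r$ in (9) costs at most $Cv|\dot\rho|$, which is absorbed by Young's inequality. □

No regularity of $x$ as a function of $t$ is claimed or needed. The second lemma allows us to estimate each range of energies separately.

**Lemma 4.3.** *Let $a\le y\le b$ be Lipschitz functions on $J=[t_1,t_2]$, and let $Z=\{t\in J:a(t)<y(t)<b(t)\}$. If $\dot y\le-P+Q$ a.e. on $Z$, where $P,Q\ge0$ are measurable, then*
$$\int_ZP\le(b-a)(t_1)+\int_J\big(Q+|\dot a|+|\dot b|\big).$$

*Proof.* Almost everywhere outside $Z$, the derivative $\dot y$ equals $\dot a$ or $\dot b$. Hence $\dot y-\dot a\le-P\mathbf 1_Z+Q+|\dot a|+|\dot b|$ a.e. on $J$. Integrate and use $0\le y-a\le b-a$. □

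*Proof of Theorem 4.1.* Apply Theorem 3.2 to the function $F$ of Lemma 4.2. Fix $0<\epsilon<\min\{1,\epsilon_0\}$, with $\epsilon\le\kappa\eta/2$ if $\kappa>0$. We use a parametrization such that, for large $t$,
$$\rho(t)=r(t)+t^{-1-\epsilon}.$$
We shall prove that $v$ is integrable. Then $u$ has finite length and converges in $H$. By compactness it converges in $X$, and its limit is an equilibrium by Lemma 4.2.

All the statements below concern large $t$. The function $\rho$ is convex, both $\rho$ and $|\dot\rho|$ lie between $t^{-3}$ and $1$, and
$$(10)\qquad|\dot\rho(t)|\le2\rho(t/2)/t .$$
Put
$$e=\rho^{\eta-1}|\dot\rho|,\qquad q^2=|g|^2+t^{-2-2\epsilon},\qquad h_i=h-s_i(\rho).$$
The function $e$ is integrable, since it is the derivative of $-\rho^\eta/\eta$, and $e\ge|\dot\rho|$. By (1) we have $\int_t^\infty q^2=O(t^{-1-2\epsilon})$. Summing over dyadic intervals shows that $t^\theta q^2$ is integrable for every $\theta<1+2\epsilon$.

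From (5), (8) and Young's inequality we get
$$(11)\qquad\dot h_i\le-cv^2+C(e^2+q^2)+C|h_i|\,|\dot\rho|/\rho .$$
When $(h,\rho)\in\Sigma$, (3) and (8) give
$$\frac d{dt}\psi(h,\rho)\le\psi_s\big[Cev-cv^2+C(e^2+q^2)\big]$$
and $\psi_sv\ge c$. Using Young's inequality and (2), we obtain
$$(12)\qquad\frac d{dt}\psi(h,\rho)\le-cv+C\,\frac{e^2+q^2}{d(h,\rho)} .$$

*Step 1: away from the curves $s_i$.* We claim that if $\alpha>0$ is rational and
$$(13)\qquad\int^\infty(e^2+q^2)\,\rho^{-\alpha}\,dt<\infty,$$
then $v$ is integrable on the set $\{d(h,\rho)>\rho^\alpha/2\}$.

Fix $1\le i\le l$, and put $s_-(r)=s_{i-1}(r)+r^\alpha/2$ and $s_+(r)=s_i(r)-r^\alpha/2$. We must treat the times at which $s_-(\rho)<h<s_+(\rho)$. By (D1) we may assume that $s_-<s_+$ for all small $r$, since otherwise there are no such large times. Let $\bar h$ be the truncation of $h$ to $[s_-(\rho),s_+(\rho)]$, and apply Lemma 4.3 to
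$$a=\psi(s_-(\rho),\rho),\qquad y=\psi(\bar h,\rho),\qquad b=\psi(s_+(\rho),\rho).$$
Here $a$ and $b$ are bounded definable functions of $\rho$ alone. By (D1) they are eventually monotone in $t$, so $|\dot a|+|\dot b|$ is integrable. The claim follows from (12) and (13).

*Step 2: thin strips around the curves.* We claim that if $w$ is a positive nonincreasing $C^1$ function with $w(t)\le t^{-1-\beta}$ for some $\beta>0$, then $v$ is integrable on $Z=\{|h_i|<w\}$.

Let $I_k=[2^k,2^{k+1}]$. Since $t^{-3}\le\rho\le1$, we have $\int_{I_k}|\dot\rho|/\rho\le Ck$. Apply Lemma 4.3 and (11) to the truncation of $h_i$ to $[-w,w]$. For every interval $J\subset I_k$ this gives
$$\int_{J\cap Z}v^2\le C\int_J(e^2+q^2)+Ck\,2^{-k(1+\beta)} .$$
The functions $\rho$ and $|\dot\rho|$ are monotone and lie between $t^{-3}$ and $1$. We can therefore divide $I_k$ into at most $Ck$ intervals $J$ on each of which both vary by a factor of at most $2$. On such an interval $(|J|\int_Je^2)^{1/2}\le4\int_Je$. Applying the Cauchy–Schwarz inequality on each $J$ and summing, we find
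$$\int_{I_k\cap Z}v\le C\int_{I_k}e+C\Big(2^k\int_{I_k}q^2\Big)^{1/2}+Ck^{3/2}2^{-k\beta/2}.$$
The middle term is $O(2^{-k\epsilon})$. The right hand side is thus summable in $k$, which proves the claim.

*Step 3: the case $\kappa>0$.* By $(E)$ and (10), for every $\delta>0$ and large $t$,
$$t^{-\kappa(1+\epsilon)}\le\rho(t)\le t^{-\kappa+\delta},\qquad|\dot\rho(t)|\le t^{-1-\kappa+\delta}.$$
When $\kappa=1$, the lower bound comes from the term added to $r$. Taking $\delta=\kappa\epsilon\eta$ gives
$$e\le t^{-1-\kappa(\eta-\epsilon)}\le t^{-1-\epsilon}.$$
Choose a rational $\alpha$ with
$$1<\alpha\kappa<\frac{1+2\epsilon}{1+\epsilon}.$$
The upper bound gives (13). The lower bound gives $\rho^\alpha\le t^{-1-\beta}$ for some $\beta>0$. Steps 1 and 2, with $w=\rho^\alpha$, then cover all large times.

*Step 4: the case $\kappa=0$.* Now $\rho\ge t^{-\delta}$ and $e\le t^{-1+\delta}$ for every $\delta>0$ and large $t$. Hence Step 1 applies with $\alpha=M$. Step 2 applies with $w=t^{-1-\gamma}$. It remains to consider the times at which $w/2<|h_i|<\rho^M$.

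At these times (4) and (8) give $|h_i|/\rho\le|h_i|^{1-\gamma}\le Cv$. The last term of (11) is then at most $Cve$ and can be absorbed. Multiplying by $\gamma|h_i|^{\gamma-1}$, we get
$$\frac d{dt}\big(\operatorname{sign}(h_i)\,|h_i|^\gamma\big)\le-cv+C(e^2+q^2)\,t^{1-\gamma^2}.$$
The last term is integrable, and the functions $(w/2)^\gamma<\rho^{M\gamma}$ are bounded and monotone. Apply Lemma 4.3 after truncating $h_i$ to $[w/2,\rho^M]$, and again after truncating it to $[-\rho^M,-w/2]$. This shows that $v$ is integrable on the remaining set. □

*Remark 4.1.* Steps 1 and 2 do not use $(E)$. Step 1 needs a strip whose width is a power of $\rho$, and not much smaller than $1/t$. Step 2 needs a width slightly smaller than $1/t$. When $\kappa>0$, condition $(E)$ is what makes these requirements compatible.

In the convex theory, slow decay forces the limit to be the endpoint of the optimal path [2]. Here we have the following analogue.

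**Corollary 4.4** (Selection of the limit). *Let $\varphi$ be an equilibrium which is not the limit, as $r\to0^+$, of a continuous path of critical points of $f(\cdot,r)$. There is $\kappa_\varphi>0$ such that $u_\infty\ne\varphi$ in Theorem 4.1 whenever $\kappa<\kappa_\varphi$. In particular, if $\kappa=0$ then $u_\infty$ is the endpoint of such a path.*

*Proof.* We use Lemma 3.3 at $\varphi$. By (7) we have $\nabla f(W,r)\in N$, and $D_\xi W(0,0)$ is the identity of $N$. Near the origin, $\nabla\Gamma(\xi,r)=0$ therefore implies $\nabla f(W(\xi,r),r)=0$. By curve selection and the hypothesis on $\varphi$, there is a compact cube $B$ centered at $0$ on which $\nabla\Gamma(\cdot,r)$ has no zero for small $r>0$. By (D1), $\min_B|\nabla\Gamma(\cdot,r)|\ge r^k$ for some $k\ge1$ and small $r$.

If $u_\infty=\varphi$, then (6) gives $v\ge c\rho^k\ge c\,r^k$ for large $t$. When $\kappa<1/k$ this contradicts the integrability of $v$. □

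## 5. APPLICATION TO PARTIAL DIFFERENTIAL EQUATIONS

In this section $r$ is a convex parametrization satisfying $(E)$, and $\Omega\subset\mathbb R^n$ is a bounded smooth domain.

**5.1. Example: the heat equation.** Let $a(x,r)>0$ be analytic near $\bar\Omega\times I$, and let $G(x,s,r)$ be analytic near $\bar\Omega\times\mathbb R\times I$. Consider
$$(14)\qquad u_t-\operatorname{div}\big(a(x,r(t))\nabla u\big)+G_s(x,u,r(t))=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$
The choice $G=G_0(x,s)+rs^2/2$ gives the Tikhonov regularization of a possibly nonconvex problem.

**Proposition 5.1.** *Every bounded global classical solution of (14) converges in $C^2(\bar\Omega)$ to a stationary solution of the equation with $r=0$.*

*Proof.* Take $H=L^2$, $V=H_0^1$, $X=U=W^{2,p}\cap W_0^{1,p}$ and $Y=L^p$, with $p>\max\{n,2\}$. Let
$$f(u,r)=\int_\Omega\tfrac12a(x,r)|\nabla u|^2+G(x,u,r).$$
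Since $X\subset C(\bar\Omega)$, conditions (A1) and (A2) hold. Condition (A3) is the Fredholm alternative for the Dirichlet problem.

As $\dot r$ is bounded, parabolic $L^p$ and Schauder estimates show that the orbit, from some time on, is relatively compact in $C^2(\bar\Omega)$. The $L^p$ estimates applied to difference quotients in time show that $u$ is $C^1$ with values in $V$. Theorem 4.1 applies with $\sigma=0$. □

**5.2. Example: the damped wave equation.** Let $n\le3$, and suppose in addition that $G$ is a polynomial in $s$ of degree at most $4$. Consider
$$u_{tt}+u_t-\Delta u+G_s(x,u,r(t))=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$
We take $X=V=H_0^1$ with the Dirichlet norm, and $Y=H^{-1}$. Conditions (A1)–(A3) follow from $H_0^1\subset L^6$ and Rellich's theorem. For (A4), note that $(-\Delta w,w)_*=|w|^2$, and that multiplication by $G_{ss}(x,u,r)\in L^3$ maps $L^2$ into $L^{6/5}\subset H^{-1}$.

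Thus every solution in the sense of §2 which is relatively compact in $H_0^1$, with $u_t$ bounded in $L^2$, converges in $H_0^1$ to an equilibrium.

**5.3. Example: isolated singularities.** Let $n\ge3$, $p>1$, $p\ne\frac{n+2}{n-2}$, and $b=\frac2{p-1}$. Let $k$ be analytic on $S^{n-1}\times I$. Suppose that $w$ is a classical solution, in a punctured neighborhood of $0\in\mathbb R^n$, of
$$-\Delta w=k\Big(\frac x{|x|},\,r\Big(\ln\frac1{|x|}\Big)\Big)w^p,\qquad c\le|x|^bw(x)\le C.$$
The coefficient need not satisfy a Dini condition in the radial variable. We claim that $s^bw(s\omega)$ converges uniformly in $\omega\in S^{n-1}$ as $s\to0$, so that the singularity has a unique profile.

Put $u(t,\omega)=e^{-bt}w(e^{-t}\omega)$ and $m=n-2-2b\neq0$. Then
$$u_{tt}-mu_t+\Delta_\omega u-b(n-2-b)u+k(\omega,r(t))u^p=0.$$
This is $(EV_\sigma)$ with $\sigma=-1/m$ and
$$f(u,r)=\frac1m\int_{S^{n-1}}\tfrac12|\nabla u|^2+\tfrac12b(n-2-b)u^2-\frac{k(\omega,r)}{p+1}u^{p+1}.$$
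Take $H=L^2$, $V=H^1$, $X=W^{2,q}$ and $Y=L^q$ with $q>n$, and let $U$ be the set of positive functions in $X$. Conditions (A1)–(A4) are checked as above. Interior elliptic estimates bound $u$ in $C^{2,1/2}$ on unit cylinders, so $u$ is a relatively compact solution. The claim follows from Theorem 4.1.

## 6. OSCILLATION BETWEEN SLOW AND FAST DECAY

We now show that $(E)$ is necessary. The example has a point $x$ near the unit circle, two small variables $y_1,y_2$, and a variable $z$ which decays like a power of $t$. While the decay of $r$ is fast, $y_i$ acquires the sign of $x_i$. While it is slow, these signs are amplified and push $x$ around the circle.

**Theorem 6.1.** *Let $r$ be a parametrization, not necessarily convex, for which $(E)$ fails. There are polynomials $f_0,f_1$ on $\mathbb R^5$ and a nonempty bounded open set $\mathcal D$ such that every solution of*
$$\dot u+\nabla f_0(u)+r(t)\nabla f_1(u)=0,\qquad u(0)\in\mathcal D,$$
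*remains in $\mathcal D$ and has no limit as $t\to\infty$.*

*Proof.* Choose $a<b$ strictly between the lower and upper limits of the quantity in $(E)$. Then $0<a<b<1$, the function $t^ar(t)$ is unbounded, and $r(T)\le T^{-b}$ for arbitrarily large $T$. Choose large even integers $n$ and $\ell$, with $\ell/n$ close to $(a+b)/2$, so that $m:=n-\ell\ge4$ and
$$(15)\qquad a(n+1)<\ell,\qquad\Big(1+\frac1{2n}\Big)\ell<b(n-1).$$
Let $k=4n+2$, $\varepsilon=1/(6k)$ and $\theta=\varepsilon^\ell/(4r(0))$. For $u=(x,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ put
$$f_0=\frac{(|x|^2-1)^2}4+\frac{y_1^n+y_2^n}n+\frac{z^k}k-z^k\langle x,y\rangle+\frac{x_1y_2^{n+1}-x_2y_1^{n+1}}{n+1},\qquad f_1=-\theta\,\frac{y_1^m+y_2^m}m.$$
Write $R(t)=\theta r(t)\le\varepsilon^\ell/4$, $\mu_1=1-x_2y_1$ and $\mu_2=1+x_1y_2$. The system is
$$\begin{aligned}\dot x&=(1-|x|^2)x+z^ky+\tfrac1{n+1}(-y_2^{n+1},\,y_1^{n+1}),\\ \dot y_i&=-\mu_iy_i^{n-1}+Ry_i^{m-1}+z^kx_i,\\ \dot z&=-z^{k-1}(1-k\langle x,y\rangle).\end{aligned}$$
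Let
$$\mathcal D=\{\tfrac12<|x|<2,\ |y_1|<\varepsilon,\ |y_2|<\varepsilon,\ 0<z<\varepsilon\}.$$
On its closure, $\mu_1$, $\mu_2$ and $1-k\langle x,y\rangle$ lie in $[\frac12,2]$. Thus $z$ decreases and stays positive. Where $|y_i|=\varepsilon$ we have $\frac d{dt}|y_i|\le-\frac14\varepsilon^{n-1}+2\varepsilon^k<0$. Where $|x|=\frac12$ or $|x|=2$, the first term of $\dot x$ dominates the other two. Hence $\mathcal D$ is forward invariant. Integrating the last equation gives, for $t\ge1$,
$$(16)\qquad c\,t^{-1-\frac1{2n}}\le z(t)^k\le C\,t^{-1-\frac1{2n}}.$$

We use two elementary facts. First, for $Y\ge0$,
$$(17)\qquad RY^{m-1}\le\tfrac14Y^{n-1}+CR^{(n-1)/\ell},$$
as one sees by comparing $Y^\ell$ with $4R$. Second, if $Y\ge0$ satisfies $\dot Y\le-\frac14Y^{n-1}+CA^{n-1}$ on $[t_1,t]$ for a constant $A\ge0$, then
$$(18)\qquad Y(t)\le C\big(A+(t-t_1)^{-1/(n-2)}\big).$$
This holds because $\dot Y\le-\frac18Y^{n-1}$ whenever $Y$ exceeds a fixed multiple of $A$.

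Suppose, for a contradiction, that $x(t)\to x^\infty$. Call an index $i$ *active* if $x_i^\infty\ne0$. Since $|x^\infty|\ge\frac12$, at least one index is active. For such an index let $Y_i=\operatorname{sign}(x_i^\infty)\,y_i$. As $n$ and $m$ are even, for large $t$ we have
$$(19)\qquad\dot Y_i=-\mu_iY_i^{n-1}+RY_i^{m-1}+z^k|x_i|.$$

*Fast periods.* We claim that $Y_i>0$ eventually. Take a large $T$ with $r(T)\le T^{-b}$. By (15), $R^{(n-1)/\ell}=o(T^{-1-1/(2n)})$ on $[T,2T]$. If $Y_i\le0$ throughout this interval, then (16), (17) and (19) give
$$\frac d{dt}|Y_i|\le-\tfrac14|Y_i|^{n-1}-c\,T^{-1-\frac1{2n}}.$$
Using (18) on the first half of the interval and the last term on the second half, we get
$$|Y_i(2T)|\le CT^{-\frac1{n-2}}-c\,T^{-\frac1{2n}}<0,$$
which is impossible. So $Y_i$ is positive at some time in $[T,2T]$. By (19) it stays positive afterwards.

*Slow periods.* Since $t^ar(t)$ is unbounded, there are arbitrarily large $T$ such that $T^ar(T)\ge1$ and $t^ar(t)\le T^ar(T)$ for all $t\le T$. For such $T$ put $A=(R(T)/4)^{1/\ell}<1$. Then
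$$4A^\ell\le R\le32A^\ell\ \text{ on }[T/8,T],\qquad A^\ell\ge c\,T^{-a}.$$
By (15), $TA^{n+1}\to\infty$ along these times. In particular $z^k\le CA^{n-1}$ on $[T/8,T]$, and $T^{-1/(n-2)}\le A$. Hence (17) and (18) give
$$(20)\qquad|y_1|,\,|y_2|\le CA\quad\text{on }[T/2,T].$$

We next show that, for each active index,
$$(21)\qquad Y_i\ge A\quad\text{on }[T/2,T].$$
At the times in $[T/8,T]$ at which $0<Y_i\le A$, equation (19) gives
$$\dot Y_i\ge2A^\ell Y_i^{m-1}+c\,T^{-1-\frac1{2n}}.$$
So once $Y_i\ge A$, this remains true until time $T$. Suppose that $Y_i<A$ throughout $[T/8,T/2]$. The second term gives $Y_i(T/4)\ge c\,T^{-1/(2n)}$. By the first term, $Y_i^{2-m}$ decreases at rate at least $c\,T^{-a}$ on $[T/4,T/2]$. Therefore $c\,T^{1-a}\le CT^{(m-2)/(2n)}$. This is false for large $T$, since $m/n=1-\ell/n<1-a$. This proves (21).

Finally, let $\vartheta(t)$ be a continuous polar angle of $x(t)$. Then
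$$|x|^2\dot\vartheta=\frac{x_1y_1^{n+1}+x_2y_2^{n+1}}{n+1}+z^k(x_1y_2-x_2y_1).$$
On $[T/2,T]$, an active index contributes at least $cA^{n+1}$, by (21). An inactive index contributes $o(A^{n+1})$, by (20). The last term is $O(1/T)=o(A^{n+1})$. Hence
$$\vartheta(T)-\vartheta(T/2)\ge c\,TA^{n+1}\to\infty,$$
which contradicts $x(t)\to x^\infty\ne0$. □

Combining Theorems 4.1 and 6.1 gives the criterion announced in the introduction.

**Theorem 6.2.** *For a parametrization $r$ which is convex for large $t$, the following statements are equivalent.*

*(a) The limit $(E)$ exists.*

*(b) For all $f$, $\sigma$ and $g$ satisfying the assumptions of §2, every relatively compact solution of $(EV_\sigma)$ has finite length in $H$ and converges to an equilibrium.*

*(c) For all polynomials $f_0,f_1$ on $\mathbb R^5$, every bounded solution of $\dot u+\nabla f_0(u)+r(t)\nabla f_1(u)=0$ converges.*

*Proof.* Theorem 4.1 shows that (a) implies (b). Statement (c) is a special case of (b), and Theorem 6.1 shows that (c) implies (a). □

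*Remark 6.1.* Convexity of $r$ is used only for the sufficiency of $(E)$. We have not determined which nonconvex parametrizations have property (b).
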